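\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Two-step Estimation of Network Formation Games with Arbitrary Attributes and Agent-Specific Distributions of Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Abstract}}
I study a directed network formation game of incomplete information with reciprocity, a popularity effect and privately known fixed effects. \citet{wu} obtains a $\sqrt n$-asymptotically normal estimator from one network of $n$ agents under three restrictions: attributes are discrete, agents with equal attributes draw their fixed effects from one distribution, and the equilibrium is symmetric. I remove all three when the reciprocity coefficient is at most $4$ in absolute value. The first step estimates the log-odds of every link. The second is a bias-corrected instrumental variables regression that needs no estimate of beliefs. Under a rank condition, the estimator is $\sqrt n$-asymptotically normal and its variance can be estimated. The constant $4$ is sharp: above it no uniformly consistent estimator exists. Below it, a version of the estimator is computable in polynomial time. Under the original three restrictions, the estimator allows any strength of reciprocity and, in nondegenerate games, attains the local asymptotic minimax bound.

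\section{Introduction}

Whether one person approaches another depends on how she expects him to behave. She may care whether he will return the link and how many friends he will have. It also depends on her own sociability, which other people know imperfectly and the researcher does not see. Recovering preferences from a network therefore requires a method that handles strategic interactions and unobserved heterogeneity together.

The usual method first estimates beliefs by pooling pairs of agents who look alike in the data. Pooling is valid only if these agents also look alike to one another. Classmates and neighbors, however, know each other's reputations, and these are missing from the data. Each person's sociability then has its own distribution in the eyes of the others, and the network reflects just one draw from it. In this paper, I show that preferences can still be estimated at the rate $\sqrt n$.

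The closest work is \citet{wu}, whose payoffs I adopt. Agent $i$ links to $j$ according to
\begin{align}\label{decision}
G_{ij}=\mathbf 1\Big\{W_{ij}'\beta_1+q_{ji}\beta_2+\frac1{n-2}\sum_{k\ne i,j}q_{jk}\beta_3+A_i+\varepsilon_{ij}\ge0\Big\},
\end{align}
where $q_{jk}$ is the equilibrium belief that $j$ links to $k$, $A_i$ is a private fixed effect, and $\varepsilon_{ij}$ is logistic. The model combines the fixed effects of \citet{graham} with the incomplete information games of \citet{leung} and \citet{ridder}. Theorem 3 of \citet{wu} states that a two-step joint MLE is $\sqrt n$-asymptotically normal. It assumes attributes with finite support, a common conditional distribution of the fixed effects, and a symmetric equilibrium. Using a different estimator, I improve on that theorem in four ways.
\begin{enumerate}
\item If $|\beta_2|\le4$, asymptotic normality holds with arbitrary bounded covariates, a different unknown distribution for every $A_i$, and any equilibrium. No smoothness is needed, and standard errors are feasible. The setting of \citet{wu} is covered for every $\beta_2$ (Theorem \ref{normal}).
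\item If $|\beta_2|<4$, this can be achieved in polynomial time (Theorem \ref{compute}).
\item In nondegenerate games with finitely many types, neither the rate nor the asymptotic variance can be improved (Theorem \ref{efficient}).
\item The constant $4$ cannot be increased, for any estimator (Theorem \ref{sharp}).
\end{enumerate}

The argument rests on two observations. The log-odds of a link are linear in beliefs, so beliefs can be replaced by linking probabilities evaluated at the realized fixed effects, at the cost of a forecast error with mean zero. Also, the equilibrium equations confine the array of log-odds to a set of metric entropy $O(n\ln^2n)$, although they contain $n$ unknown distributions. The array can thus be estimated accurately enough for a single bias correction to make its error negligible.

Several ingredients are borrowed. Replacing expectations by realizations and instrumenting goes back at least to \citet{mccallum}. \citet{kss} apply the idea to inverted choice probabilities in dynamic models, and \citet{volpe} instruments noisy proxies for expectations in a model of social interactions. The bias correction is the orthogonalization discussed in \citet{dml}. \citet{ghosal} exploit the small entropy of analytic mixtures. The algorithm follows the iterative fitting schemes of \citet{frieze}, \citet{alon} and \citet{hebert}, and the efficiency argument is in the spirit of \citet{chamberlain}. That mixing over equilibria correlates actions, which drives Theorem \ref{sharp}, is the basis of \citet{depaula}.

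Other recent papers treat different models. \citet{zeleneev} allows nonparametric heterogeneity in dyadic models without strategic interactions. \citet{glx} study identification in pairwise stable networks with fixed effects. \citet{gl} give finite-sample confidence sets for such networks without fixed effects.

Section 2 sets up the game and Section 3 constructs the estimator. Section 4 states the theorems, Section 5 discusses their limits, and the Appendix contains the proofs.

\section{The Model}

Agents $i=1,\dots,n$ simultaneously choose links $G_{ij}\in\{0,1\}$, $j\ne i$. Their attributes $X_i$ take values in any set, and $W_{ij}=w(X_i,X_j)$ is a known vector of fixed dimension. Since $X_i$ may contain the label $i$, any pair-level covariates are allowed. For an array $x=(x_{ij})_{i\ne j}$, write
\[
Z_{ij}(x)=\Big(W_{ij}',\ x_{ji},\ \frac1{n-2}\sum_{k\ne i,j}x_{jk}\Big)'.
\]
With $\beta=(\beta_1',\beta_2,\beta_3)'$, the payoff of agent $i$ is
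\[
U_i=\sum_{j\ne i}G_{ij}\big(Z_{ij}(G)'\beta+A_i+\varepsilon_{ij}\big).
\]

Agent $i$ privately knows $A_i$ and $(\varepsilon_{ij})_{j\ne i}$. The researcher observes $X$ and $G$. Public information consists of $X$ and any further signals that the agents share, including those that select the equilibrium. I condition on public information throughout. Hence $X$, the distribution $F_i$ of $A_i$, and the equilibrium are nonrandom.

\begin{assumption}\label{prim}
\textbf{(Primitives)} For a known constant $K$: (a) $|W_{ij}|\le K$ and $|\beta|\le K$. (b) The $A_i$ are independent, and each $F_i$ is supported on $[-K,K]$. (c) The $\varepsilon_{ij}$ are i.i.d.\ with the standard logistic CDF $\Lambda$ and are independent of $A$.
\end{assumption}

The researcher does not know the $F_i$, and they need not be related to one another. Let $\mathcal M$ be the set of functions $y\mapsto\int\Lambda(y+a)\,dF(a)$ with $F$ a distribution on $[-K,K]$, and let $\Psi_i\in\mathcal M$ correspond to $F_i$. Payoffs are additive in own links and $Z_{ij}$ is affine. A Bayesian Nash equilibrium is therefore the rule (\ref{decision}) together with beliefs solving
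\begin{align}\label{equil}
q_{ij}=\Psi_i(\theta_{ij}),\qquad \theta_{ij}=Z_{ij}(q)'\beta .
\end{align}
One exists by Brouwer's theorem. Given $A$, the links are independent, with log-odds and probabilities
\[
\eta_{ij}=\theta_{ij}+A_i,\qquad p_{ij}=\Lambda(\eta_{ij}).
\]
Note that $\E p_{ij}=q_{ij}$. I call the equilibrium symmetric if $q_{ij}$ depends on $(i,j)$ only through $(X_i,X_j)$.

\begin{assumption}\label{eq}
\textbf{(Equilibrium)} At least one of the following holds: (a) $|\beta_2|\le4$. (b) The $X_i$ take at most $\sqrt n$ distinct values and the equilibrium is symmetric.
\end{assumption}

Part (b) contains the setting of \citet{wu}. Part (a) does not imply uniqueness, since $\beta_3$ may be large, and it places no restriction on selection. The researcher need not know which part holds.

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Inequalities involving them are claimed for large $n$. Limits are taken along any sequence of games and equilibria satisfying the assumptions with common constants, so the results are uniform over these games.

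\section{Estimation}

Let $N=n(n-1)$. For scalar or vector arrays, put $\ip uv=N^{-1}\sum_{i\ne j}u_{ij}v_{ij}'$, $\|u\|^2=N^{-1}\sum_{i\ne j}|u_{ij}|^2$, $\|u\|_\infty=\max_{i\ne j}|u_{ij}|$ and $u^\top_{ij}=u_{ji}$. Functions and products of arrays are taken entrywise. A dot denotes a derivative.

The first step estimates $\eta$. With $\rho_n=\beta_2-\beta_3/(n-2)$ and $B_j=\beta_3(n-2)^{-1}\sum_{k\ne j}q_{jk}$, equation (\ref{equil}) gives
\begin{align}\label{reduced}
\theta_{ij}=W_{ij}'\beta_1+B_j+\rho_n\Psi_j(\theta_{ji}).
\end{align}
Once the $B_j$ are treated as free parameters, this system separates into two equations for each pair. Accordingly, let $\mathcal H_a$ consist of the arrays $a_i+\vartheta_{ij}$ in which
\begin{align}\label{class}
\vartheta_{ij}=W_{ij}'b+\kappa_j+\rho\,\Phi_j(\vartheta_{ji})\qquad\text{for all }i\ne j,
\end{align}
with $|a_i|\le K$, $|b|\le K$, $|\kappa_j|\le3K$, $|\rho|\le4$ and $\Phi_j\in\mathcal M$. Both $\theta$ and $\vartheta$ are bounded by $M=K^2+3K+4$.

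If the $X_i$ take at most $\sqrt n$ values, let $\mathcal H_b$ consist of the arrays $a_i+\vartheta(X_i,X_j)$ with $|a_i|\le K$ and $|\vartheta|\le M$. Otherwise let $\mathcal H_b$ be empty. Then $\eta$ and all members of $\mathcal H=\mathcal H_a\cup\mathcal H_b$ lie in $\mathcal B=\{\xi:\|\xi\|_\infty\le\bar M\}$, where $\bar M=M+K$. Let $\hat\eta$ maximize
\[
\mathcal L_n(\xi)=\frac1N\sum_{i\ne j}\big[G_{ij}\xi_{ij}-\ln(1+\exp\xi_{ij})\big]
\]
over $\mathcal H$, up to a tolerance $1/n$, and let $\hat p=\Lambda(\hat\eta)$.

\begin{lemma}\label{first}
Under Assumptions \ref{prim} and \ref{eq}, $\|\hat\eta-\eta\|^2=O_p(\ln^2n/n)$.
\end{lemma}
\begin{proof}Deferred to the Appendix.\end{proof}

The second step starts from the identity
\begin{align}\label{linear}
\eta_{ij}=Z_{ij}(p)'\beta+A_i+\zeta_{ij},\qquad \zeta_{ij}=\big(Z_{ij}(q)-Z_{ij}(p)\big)'\beta .
\end{align}
The forecast error $\zeta_{ij}$ has mean zero, and its only source of randomness is $A_j$. Any nonrandom array whose rows sum to zero is thus a valid instrument. Define
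\[
(Ru)_{ij}=u_{ij}-\frac1{n-1}\sum_{k\ne i}u_{ik},\qquad (Qu)_{ij}=\frac1{n-1}\sum_{k\ne j}u_{kj},\qquad \Pi=RQR .
\]
The operators $R$ and $Q$ are orthogonal projections. Let $H_{ij}$ be an optional vector of uniformly bounded functions of $X$, of fixed dimension. Stack the instruments in the vector array
\[
h(\xi)=(RW,\ \Pi W,\ RH,\ R\xi,\ \Pi\xi),\qquad h=h(\eta),\qquad \hat h=h(\hat\eta).
\]
Since $R\eta=R\theta$, the array $h$ is nonrandom. Its last two coordinates use the choices of other agents to reveal what they know about $j$. By (\ref{linear}),
\begin{align}\label{moment}
\ip h\eta-\ip h{Z(p)}\beta=\frac1n\sum_{j=1}^nV_j,\qquad V_j=\frac1{n-1}\sum_{i\ne j}h_{ij}\zeta_{ij},
\end{align}
where the $V_j$ are independent and bounded and have mean zero.

The rate in Lemma \ref{first} is too slow to justify substituting $\hat\eta$ into (\ref{moment}) directly. I therefore form $Y=\hat\eta+(G-\hat p)/\dot\Lambda(\hat\eta)$ and use the corrected moments
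\begin{align*}
\hat m&=\ip{\hat h}{Y}+\ip{h(Y)-\hat h}{\hat\eta},\\
\hat D&=\ip{\hat h}{Z(G)}+\ip{h(Y)-\hat h}{Z(\hat p)}.
\end{align*}
From the preliminary estimate $\tilde\beta=(\hat D'\hat D)^{-1}\hat D'\hat m$, compute
\[
\hat\zeta=R\big(\hat\eta-Z(\hat p)'\tilde\beta\big),\qquad \hat V_j=\frac1{n-1}\sum_{i\ne j}\hat h_{ij}\hat\zeta_{ij},\qquad \hat\Omega=\frac1n\sum_j\hat V_j\hat V_j'.
\]
Let $\hat\Xi=\hat\Omega+I/\ln n$, where the added term allows for redundant instruments. The estimator and its estimated variance are
\[
\hat\beta=\hat L\hat m,\qquad \hat\Sigma=\hat L\hat\Omega\hat L',\qquad\text{where } \hat L=(\hat D'\hat\Xi^{-1}\hat D)^{-1}\hat D'\hat\Xi^{-1}.
\]
They may be defined arbitrarily when $\hat D$ lacks full column rank.

\section{Asymptotic Analysis}

Write $Z=Z(q)$ and $D_n=\ip hZ$.

\begin{assumption}\label{rel}
\textbf{(Relevance)} $|D_nv|\ge c|v|$ for all $v$.
\end{assumption}

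Theorem 3 of \citet{wu} requires the concentrated logit information matrix to be nonsingular in the limit. The quadratic form of that matrix is $\min_aN^{-1}\sum_{i\ne j}\dot\Lambda(\eta_{ij})(Z_{ij}'v-a_i)^2$. The weights lie in $[c,1/4]$, so the requirement amounts to
\begin{align}\label{rank}
\|RZ'v\|\ge c|v|\quad\text{for all }v .
\end{align}
The next lemma shows that Assumption \ref{rel} asks for nothing more in that setting. It also shows that outside instruments are usually unnecessary.

\begin{lemma}\label{suff}
Under Assumption \ref{prim}, condition (\ref{rank}) implies Assumption \ref{rel} in each of two cases: (a) $|\beta_2|\ge c$ and $|\beta_2+\beta_3|\ge c$. (b) The $X_i$ take a fixed number of values, the equilibrium is symmetric, and $H$ contains the indicators $\mathbf 1\{X_i=s,X_j=t\}$ for all $s,t$.
\end{lemma}
\begin{proof}Deferred to the Appendix.\end{proof}

Define $\Omega_n=n^{-1}\sum_j\E V_jV_j'$, $\Xi_n=\Omega_n+I/\ln n$, $L_n=(D_n'\Xi_n^{-1}D_n)^{-1}D_n'\Xi_n^{-1}$ and $\Sigma_n=L_n\Omega_nL_n'$.

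\begin{theorem}\label{normal}
\textbf{(Asymptotic Normality)} Under Assumptions \ref{prim}, \ref{eq} and \ref{rel},
\[
\hat\beta-\beta=\frac1n\sum_{j=1}^nL_nV_j+O_p\Big(\frac{\ln^4n}{n}\Big)=O_p(n^{-1/2}),\qquad \hat\Sigma-\Sigma_n=O_p\Big(\frac{\ln^5n}{\sqrt n}\Big).
\]
For every fixed vector $a$ with $a'\Sigma_na\ge n^{-1/3}$ for large $n$,
\[
\frac{\sqrt n\,a'(\hat\beta-\beta)}{(a'\hat\Sigma a)^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

The theorem includes the case in which agents know each other's fixed effects, so that every $F_i$ is a point mass. Then $V_j=0$, and the same estimator converges at the rate $N^{-1/2}$ up to logarithms.

If Assumption \ref{eq}(b) is known to hold, the first step can be restricted to $\mathcal H_b$, where it is a concave logit problem. Maximization over $\mathcal H_a$ is not concave, but it can be avoided.

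\begin{theorem}\label{compute}
\textbf{(Computation)} Suppose that Assumptions \ref{prim} and \ref{rel} hold and $|\beta_2|\le4-c$. There is a randomized algorithm, not depending on $c$, that solves $O(n\ln^2n)$ semidefinite programs of order $n$ and otherwise uses polynomially many elementary operations. If its output replaces $\hat\eta$, then Lemma \ref{first} and Theorem \ref{normal} hold with larger powers of $\ln n$.
\end{theorem}
\begin{proof}The algorithm and its analysis are in the Appendix.\end{proof}

I now return to finitely many types. In a symmetric equilibrium, write $\theta_{st}$ for the value of $\theta_{ij}$ when $X_i=s$ and $X_j=t$.

\begin{assumption}\label{types}
\textbf{(Nondegenerate Finite Types)} (a) $X_i\in\{1,\dots,T\}$ with $T$ fixed, each type has at least $cn$ agents, and agents of type $t$ share a distribution $F^{t}$. The equilibrium is symmetric, and $H$ consists of the indicators in Lemma \ref{suff}(b). (b) $|\beta|$ and $|A_i|$ are at most $K-1$, and $|\beta_2|,|\beta_2+\beta_3|\ge c$. (c) For each $t$, the covariance matrix of $(\Lambda(\theta_{ts}+A))_{s\le T}$ under $A\sim F^t$ has eigenvalues at least $c$.
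\end{assumption}

\begin{theorem}\label{efficient}
\textbf{(Efficiency)} Let Assumptions \ref{prim}, \ref{rel} and \ref{types} hold. Fix $a\ne0$ and put $\sigma_n^2=a'\Sigma_na$. Then $c\le\sigma_n\le C$. Moreover, there are games indexed by $\tau$, with the same $X$, type-specific distributions, symmetric equilibria and parameters $\beta_\tau=\beta+\tau\Sigma_na/(\sigma_n\sqrt n)$, such that $\tau=0$ is the given game and
\[
\lim_{\bar\tau\to\infty}\liminf_{n\to\infty}\sup_{|\tau|\le\bar\tau}\E_\tau\,\ell\Big(\frac{\sqrt n\,a'(b_n-\beta_\tau)}{\sigma_n}\Big)\ \ge\ \E\,\ell\big(N(0,1)\big).
\]
Here $b_n$ is any estimator, and $\ell\ge0$ is any bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. Equality holds for $b_n=\hat\beta$.
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

The hypotheses can be met.\footnote{Take three equally frequent types, $\beta=(1,1,1)'$, $F^1=F^2$ uniform on $[0,1]$, and $F^3$ uniform on $[1,2]$, with mixtures $\Psi^t$. Set $\theta_{st}=t$, and define $q$ and $W$ by (\ref{equil}). Condition (\ref{rank}) holds if $t$, $\Psi^t(s)$ and $\sum_u\Psi^t(u)$ are linearly independent modulo functions of $s$. Comparing $t=1$ with $t=2$ eliminates the first function. Comparing $t=2$ with $t=3$ eliminates the others, because $\Psi^1(s+1)-\Psi^1(s)$ is positive and strictly decreasing for $s\ge1$. Assumption \ref{types}(c) holds because the functions $\Lambda(s+\cdot)$ have distinct poles.} Hence $\sqrt n$ is also the minimax rate in the larger class of Theorem \ref{normal}. The last theorem shows that the bound in Assumption \ref{eq}(a) is exact.

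\begin{theorem}\label{sharp}
\textbf{(Sharpness)} Let $b\ne b^*$ have the same sign, with $4<|b|,|b^*|\le K$, and let $n$ be even. There are two games with the same $X$, satisfying Assumption \ref{prim}, with $\beta=(0,b,0)'$ and $\beta=(0,b^*,0)'$. Each has a public randomization over its equilibria such that Assumption \ref{rel} holds with probability tending to one and $G$ has the same distribution in the two games. Consequently, no estimator of $\beta_2$ is uniformly consistent over the equilibria of these games that satisfy Assumption \ref{rel}.
\end{theorem}
\begin{proof}Deferred to the Appendix.\end{proof}

The $X_i$ in this construction are distinct, so every equilibrium is symmetric in the sense of Section 2. Symmetry therefore does not restore consistency once attributes are continuous.

\section{Conclusion}

I have shown that $\sqrt n$ inference in a network formation game with private fixed effects needs neither discrete attributes, nor a common distribution of heterogeneity, nor a symmetric equilibrium, provided that $|\beta_2|\le4$. Beyond this bound some further restriction is necessary.

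The results have limits. As in \citet{wu}, the network is dense and the shocks are logistic. When $\beta_2$ or $\beta_2+\beta_3$ is zero, relevance may depend on the choice of $H$. Efficiency is proved only for finitely many types. The algorithm establishes polynomial complexity rather than practical speed, and I have not examined finite-sample performance.

\appendix
\setcounter{section}{1}
\section*{Appendix}
\subsection{Lemmas}

\begin{lemma}\label{mix}
(a) On $[-2\bar M,2\bar M]$, every $\Psi\in\mathcal M$ is uniformly within $C\exp(-ck)$ of a polynomial of degree $k$. Also, $\mathcal M$ can be partitioned into at most $\exp(C\ln^2n)$ sets of uniform diameter at most $n^{-3}$ on this interval.

(b) If $\Psi\in\mathcal M$, $|y|\le M$ and $|y-y^*|\le d\le2M$, then
\[
4|\Psi(y)-\Psi(y^*)|\le d-c\,d\big[d^2+(\Psi(y)-\tfrac12)^2\big].
\]
\end{lemma}
\begin{proof}
(a) If $|\mathrm{Im}\,z|<\pi/2$, then $\mathrm{Re}\exp(-z)>0$. So $\Lambda$, and hence $\Psi$, is analytic and bounded by one on this strip. A function that is analytic and bounded by one inside the Bernstein ellipse with parameter $\varkappa>1$ has $k$th Chebyshev coefficient at most $2\varkappa^{-k}$ in modulus \citep[Theorem 8.1]{trefethen}. After rescaling the interval, the strip contains such an ellipse with $\varkappa$ depending only on $\bar M$. Truncating the series gives the first claim. For the second, group functions by their first $C\ln n$ coefficients, rounded to multiples of $n^{-4}$.

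(b) Jensen's inequality gives $0\le\dot\Psi\le\Psi(1-\Psi)$, so $\Lambda^{-1}\circ\Psi$ is $1$-Lipschitz. Let $u=\Lambda^{-1}(\Psi(y))$, so that $|u|\le\bar M$. For one choice of sign,
\begin{align*}
4|\Psi(y)-\Psi(y^*)|&\le\int_0^d4\dot\Lambda(u\pm s)\,ds=d-\int_0^d\tanh^2\Big(\frac{u\pm s}2\Big)ds\\
&\le d-c\,d\,(u^2\pm ud+d^2/3),
\end{align*}
since $\tanh^2x\ge cx^2$ on bounded sets. The last quadratic form is positive definite, and $|\Psi(y)-\frac12|\le|u|/4$.
\end{proof}

\begin{lemma}\label{net}
Under Assumption \ref{prim}, $\mathcal H$ has a $C/n$-net in $\|\cdot\|_\infty$ with at most $\exp(Cn\ln^2n)$ elements. If Assumption \ref{eq} also holds, then for every realization of $A$ some $\eta^*\in\mathcal H$ satisfies $\|\eta^*-\eta\|_\infty\le Cn^{-1/2}$.
\end{lemma}
\begin{proof}
The set $\mathcal H_b$ has at most $2n$ bounded parameters, so a grid provides its net. It contains $\eta$ under Assumption \ref{eq}(b).

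By Lemma \ref{mix}(a), the parameter space of $\mathcal H_a$ splits into $\exp(Cn\ln^2n)$ parts within which each of $a_i,b,\kappa_j,\rho,\Phi_j$ varies by at most $n^{-3}$. Let $\vartheta,\vartheta^*$ solve (\ref{class}) for two parameter values in one part, and put $d=\|\vartheta-\vartheta^*\|_\infty$. Subtracting the equations and applying Lemma \ref{mix}(b) gives $d\le Cn^{-3}+d-cd^3$. Thus $d\le C/n$, and one array from each part forms a net.

Under Assumption \ref{eq}(a), let $\rho$ be the point of $[-4,4]$ nearest to $\rho_n$. Then $\epsilon=\rho_n-\rho$ satisfies $|\epsilon|\le K/(n-2)$. Take $a_i=A_i$, $b=\beta_1$, $\kappa_j=B_j+\epsilon/2$ and $\Phi_j=\Psi_j$. These values are admissible, and (\ref{class}) has a solution $\vartheta$ by Brouwer's theorem. By (\ref{reduced}),
\[
\theta_{ij}-\vartheta_{ij}=\rho\big[\Psi_j(\theta_{ji})-\Psi_j(\vartheta_{ji})\big]+\epsilon(q_{ji}-\tfrac12).
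\]
Consider a pair attaining $d=\|\theta-\vartheta\|_\infty$, and let $z=|q_{ji}-\frac12|$. Lemma \ref{mix}(b) gives $cd(d^2+z^2)\le|\epsilon|z$. If $z=0$, then $d=0$. Otherwise $d^2+z^2\ge2dz$ yields $d^2\le C|\epsilon|\le C/n$.
\end{proof}

Call a nonrandom map $\phi$ from $\mathcal B$ to arrays \emph{regular} if $\|\phi(\xi)\|_\infty\le C$ and $\|\phi(\xi)-\phi(\xi^*)\|\le C\|\xi-\xi^*\|$.

\begin{lemma}\label{process}
Let Assumption \ref{prim} hold, let $\phi$ be regular, and let $1/n\le r_n\le1$. Suppose that the nonrandom set $\mathcal G\subset\mathcal B$ has a $C/n$-net with at most $\exp(Cn^2r_n)$ elements.

(a) With probability tending to one, for all $\xi\in\mathcal G$,
\[
|\ip{\phi(\xi)-\phi(\eta)}{G-p}|\le C\big(\sqrt{r_n}\,\|\xi-\eta\|+r_n\big).
\]

(b) If $\hat\eta\in\mathcal G$ and $\|\hat\eta-\eta\|^2=O_p(r_n)$, then $\ip{\phi(\hat\eta)}{G-p}$ and $\ip{\phi(\hat\eta)}{Y-\eta}$ are $O_p(r_n)$.
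\end{lemma}
\begin{proof}
Condition on $A$. For any fixed array $u$, Hoeffding's inequality gives
\begin{align}\label{hoeff}
\Pr\big(|\ip u{G-p}|>s\|u\|\ \big|\ A\big)\le2\exp(-2Ns^2).
\end{align}
Apply this to $u=\phi(\xi)-\phi(\eta)$ for each $\xi$ in the net, with $s$ a large multiple of $\sqrt{r_n}$, and take a union bound. Passing from the net to $\mathcal G$ costs at most $C/n$. This proves (a).

By (\ref{hoeff}), $\ip{\phi(\eta)}{G-p}=O_p(1/n)$. Together with (a), this gives the first claim of (b). Since $\dot\Lambda\ge c$ on $[-\bar M,\bar M]$, Taylor's theorem gives
\[
\Big|Y_{ij}-\eta_{ij}-\frac{G_{ij}-p_{ij}}{\dot\Lambda(\hat\eta_{ij})}\Big|\le C(\hat\eta_{ij}-\eta_{ij})^2 .
\]
The second claim follows by applying the first to the regular map $\xi\mapsto\phi(\xi)/\dot\Lambda(\xi)$.
\end{proof}

The last lemma is used only for Theorem \ref{compute}. It shows that a fixed fraction of the error in any trial array $\xi\in\mathcal B$ lies in one of a family of small linear spaces, which I now define.

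Sort the ordered pairs into \emph{cells} by rounding each coordinate of $(W_{ij},W_{ji},\xi_{ij},\xi_{ji})$ down to a multiple of $1/\ln n$. The cell $E(i,j)$ of $(i,j)$ determines $E(j,i)$. Set the diagonals of $W$ and $\xi$ to zero. Let $\mathcal F_j\subset\mathbb R^n$ be spanned by the following functions of $i$: the coordinates of $W_{ij}$, $\xi_{ij}$, $\mathbf 1\{i=j\}$, and the powers $\xi_{ji}^k$ for $0\le k\le\ln^2n$. For an agent $l$ and signs $u\in\{-1,1\}^n$, let $\mathcal T(l,u)$ be the space of arrays
\[
(i,j)\mapsto u_i\,f_{j,E(i,j)}(i),\qquad f_{j,E}\in\mathcal F_j+\mathcal F_l .
\]
Let $\mathbb T(\xi)$ consist of these spaces and their transposes. It has at most $n2^{n+1}$ members, each of dimension at most $n\ln^Cn$. Write $P_{\mathcal T}$ for the orthogonal projection on $\mathcal T$.

\begin{lemma}\label{weak}
Let Assumption \ref{prim} hold and $|\beta_2|\le4-c$. For every realization of $A$ and every $\xi\in\mathcal B$, the error $e=p-\Lambda(\xi)$ satisfies
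\[
\max_{\mathcal T\in\mathbb T(\xi)}\|P_{\mathcal T}e\|\ge c\|e\|-C/n .
\]
\end{lemma}
\begin{proof}
Let $g_j(y)=B_j+\rho_n\Psi_j(y-A_j)$. Then $|\dot g_j|\le\varrho$ for a constant $\varrho<1$, and (\ref{reduced}) becomes
\begin{align}\label{geq}
\eta_{ij}=A_i+W_{ij}'\beta_1+g_j(\eta_{ji}).
\end{align}
Put $\Delta=\eta-\xi$ and $\gamma_{ij}=\int_0^1\dot g_i(\xi_{ij}+s\Delta_{ij})\,ds$, and define
\[
t_{ij}=A_i+W_{ij}'\beta_1+g_j(\xi_{ji})-\xi_{ij}=\Delta_{ij}-\gamma_{ji}\Delta_{ji}.
\]
Then $\|t\|\le2\|\Delta\|\le C\|e\|$ and $t_{ij}+\gamma_{ji}t_{ji}=(1-\gamma_{ij}\gamma_{ji})\Delta_{ij}$. Since $e_{ij}\Delta_{ij}\ge4e_{ij}^2$,
\[
\ip e{t+(\gamma t)^\top}\ge4(1-\varrho^2)\|e\|^2 .
\]

I first discretize $\gamma$. Fix $\delta>0$. The $A_i$, $g_i$, $\dot g_i$ and $\ddot g_i$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, the agents split into at most $C(\delta)$ \emph{classes} within which $A_i$, $g_i$ and $\dot g_i$ vary by at most $\delta$ on $[-\bar M,\bar M]$. Suppose that $(i,j)$ and $(i',j')$ have the same cell, sender class and receiver class, and that $1/\ln n\le\delta$. By (\ref{geq}), the number $d=\max(|\eta_{ij}-\eta_{i'j'}|,|\eta_{ji}-\eta_{j'i'}|)$ satisfies $d\le C\delta+\varrho d$. Hence $|\gamma_{ij}-\gamma_{i'j'}|\le C\delta$. So $\gamma$ is uniformly within $C\delta$ of a function $\bar\gamma$ of the cell and the two classes, with $|\bar\gamma|\le1$. Taking $\delta$ to be a small constant gives
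\begin{align}\label{corr}
\ip e{t+(\bar\gamma t)^\top}\ge c\|e\|^2 .
\end{align}

I next split $t$. By Lemma \ref{mix}(a), $t$ is uniformly within $C/n$ of an array $t^0_{ij}=A_i+f_j(i)$ with $f_j\in\mathcal F_j$. Choose a column $l$ of $t^0$ whose mean square is at most $\|t^0\|^2$. Adjust the unused value $f_l(l)$ so that $A_l+f_l(l)=0$. Then $t^0=t^1+t^2$, where
\[
t^1_{ij}=A_i+f_l(i),\qquad t^2_{ij}=f_j(i)-f_l(i),\qquad \|t^1\|\le\|t^0\|,\qquad\|t^2\|\le2\|t^0\|.
\]
Both $t^2$ and $(t^1)^\top$ belong to $\mathcal T(l,\mathbf 1)$.

For each class $S$, write $\mathbf 1\{i\in S\}=(1+u^S_i)/2$ with $u^S\in\{-1,1\}^n$, and let $S(j)$ be the class of $j$. Then
\[
\bar\gamma_{ij}t^2_{ij}=\sum_S\frac{1+u_i^S}{2}\,\bar\gamma\big(E(i,j),S,S(j)\big)\,t^2_{ij}.
\]
This is a sum of boundedly many arrays from the spaces $\mathcal T(l,\mathbf 1)$ and $\mathcal T(l,u^S)$, each of norm at most $\|t^2\|$. The same argument applies to $(\bar\gamma t^1)^\top=\bar\gamma^\top(t^1)^\top$, because $E(i,j)$ determines $E(j,i)$.

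Thus $t+(\bar\gamma t)^\top$ is within $C/n$ of a sum of at most $C$ arrays, each lying in a member of $\mathbb T(\xi)$ and having norm at most $C(\|e\|+1/n)$. Let $\chi\le\|e\|$ be the maximum in the statement. By (\ref{corr}), $c\|e\|^2\le C\|e\|(\chi+1/n)$, which proves the lemma.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{first}]
For $\xi\in\mathcal B$, Taylor's theorem gives
\[
c\|\xi-\eta\|^2\le\ip{\xi-\eta}{G-p}-\mathcal L_n(\xi)+\mathcal L_n(\eta)\le\tfrac18\|\xi-\eta\|^2 .
\]
Take $\eta^*$ from Lemma \ref{net}. Since $\mathcal L_n(\hat\eta)\ge\mathcal L_n(\eta^*)-1/n$,
\[
c\|\hat\eta-\eta\|^2\le\ip{\hat\eta-\eta}{G-p}-\ip{\eta^*-\eta}{G-p}+C/n .
\]
Apply Lemma \ref{process}(a) with $\mathcal G=\mathcal H$, $\phi(\xi)=\xi$ and $r_n=\ln^2n/n$. With probability tending to one, the right side is at most $C\sqrt{r_n}\|\hat\eta-\eta\|+Cr_n$. On this event $\|\hat\eta-\eta\|^2\le Cr_n$.
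\end{proof}

\begin{proof}[Proof of Lemma \ref{suff}]
It suffices to find a bounded matrix $J$ with $\|RZ-Jh\|_\infty\le C/n$. Indeed, (\ref{rank}) then gives
\[
c|v|^2\le\ip{RZ'v}{Z'v}\le v'JD_nv+C|v|^2/n,
\]
which implies Assumption \ref{rel}. In case (b), $Z$ is a bounded linear combination of the indicators in $H$, so $J$ exists.

In case (a), let $u$ be a bounded array. The array $(I-R)u$ is constant along rows, so $Q(I-R)u$ is within $C/n$ of a constant. Hence $\Pi u=RQu+O(1/n)$ uniformly in the entries. With $x=q^\top$, the last two coordinates of $Z$ are $x$ and $Qx+O(1/n)$. Therefore
\begin{align*}
\Pi\theta&=(\Pi W)'\beta_1+(\beta_2+\beta_3)RQx+O(1/n),\\
R\theta&=(RW)'\beta_1+\beta_2Rx+\beta_3RQx+O(1/n).
\end{align*}
Solving for $RQx$ and then for $Rx$ produces $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{normal}]
Let $r_n=\ln^2n/n$ and $\bar V=n^{-1}\sum_jV_j=O_p(n^{-1/2})$. I use only those properties of $\hat\eta$ that are assumed in Lemma \ref{process}(b). They hold by Lemmas \ref{first} and \ref{net}.

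\medskip\noindent\textit{Step 1. The corrected moments.}
Stack $z=(\eta,Z(p))$, $\hat z=(\hat\eta,Z(\hat p))$ and $\check z=(Y,Z(G))$. Expanding the products shows that
\[
(\hat m,\hat D)-\ip hz=\ip{\hat h}{\check z-z}+\ip{h(Y)-h}{\hat z}-\ip{\hat h-h}{\hat z-z}.
\]
The last term is at most $C\|\hat\eta-\eta\|^2=O_p(r_n)$. The nonzero coordinates of $\check z-z$ are
\[
Y-\eta,\qquad (G-p)^\top,\qquad \frac{(n-1)Q-I}{n-2}(G-p)^\top,
\]
and those of $h(Y)-h$ are $R(Y-\eta)$ and $\Pi(Y-\eta)$. Transposition, $Q$, $R$ and $\Pi$ are self-adjoint and are bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Move them to the other side of each inner product. Every entry of the first two terms then takes the form $\ip{\phi(\hat\eta)}{G-p}$ or $\ip{\phi(\hat\eta)}{Y-\eta}$ with $\phi$ regular, and is $O_p(r_n)$ by Lemma \ref{process}(b).

Moreover, $\ip h{Z(p)}-D_n$ is an average over $j$ of independent bounded terms with mean zero. With (\ref{moment}), this gives
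\begin{align}\label{step1}
\hat m-\hat D\beta=\bar V+O_p(r_n),\qquad \hat D-D_n=O_p(n^{-1/2}).
\end{align}
By Assumption \ref{rel}, $\tilde\beta-\beta=O_p(n^{-1/2})$.

\medskip\noindent\textit{Step 2. The variance of the moments.}
Equation (\ref{linear}) gives $R\zeta=R(\eta-Z(p)'\beta)$, so $\|\hat\zeta-R\zeta\|=O_p(\sqrt{r_n})$. The entries in a row of $\zeta$ are independent with mean zero, so $\E\|\zeta-R\zeta\|^2\le C/n$. Since $\hat h$ and $\zeta$ are bounded,
\[
\frac1n\sum_j|\hat V_j-V_j|^2\le C\|\hat\zeta-\zeta\|^2+C\|\hat h-h\|^2=O_p(r_n).
\]
By independence, $n^{-1}\sum_jV_jV_j'=\Omega_n+O_p(n^{-1/2})$. The Cauchy--Schwarz inequality now gives $\hat\Omega-\Omega_n=O_p(\sqrt{r_n})$.

\medskip\noindent\textit{Step 3. Linear representation and normality.}
The matrices $\hat\Xi^{-1}$ and $\Xi_n^{-1}$ have norm at most $\ln n$, so they differ by $O_p(\sqrt{r_n}\ln^2n)$. Since $\Xi_n\preceq CI$, Assumption \ref{rel} gives $D_n'\Xi_n^{-1}D_n\succeq cI$. It follows that
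\[
|L_n|\le C\ln n,\qquad \hat L-L_n=O_p(\sqrt{r_n}\ln^3n),\qquad \hat\Sigma-\Sigma_n=O_p(\sqrt{r_n}\ln^4n).
\]
Substituting these bounds and (\ref{step1}) into $\hat\beta-\beta=\hat L(\hat m-\hat D\beta)$ gives the linear representation. Its leading term has variance $\Sigma_n/n$, and
\[
\Sigma_n\preceq L_n\Xi_nL_n'=(D_n'\Xi_n^{-1}D_n)^{-1}\preceq CI .
\]
This proves the rate.

Finally, the variables $a'L_nV_j/(n\,a'\Sigma_na)^{1/2}$ are independent, have mean zero and total variance one, and are bounded by $Cn^{-1/3}\ln n$. Their sum is asymptotically standard normal by the Lindeberg--Feller theorem. Because $a'\Sigma_na\ge n^{-1/3}$, the standardized remainder is $o_p(1)$ and $a'\hat\Sigma a/a'\Sigma_na\xrightarrow{p}1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{compute}]
\textit{Step 1. The algorithm.}
Start from $\xi=0$, repeat the following $\lceil\ln^2n\rceil$ times, and output the final $\xi$.
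\begin{enumerate}
\item With $y=G-\Lambda(\xi)$, find $\hat{\mathcal T}\in\mathbb T(\xi)$ such that $\|P_{\hat{\mathcal T}}y\|\ge\frac12\max_{\mathcal T\in\mathbb T(\xi)}\|P_{\mathcal T}y\|$.
\item Write $P_{\hat{\mathcal T}}y$ in an orthonormal basis of $\hat{\mathcal T}$ chosen by a fixed rule. Round its coordinates to multiples of $n^{-2}$, and add the resulting array to $\Lambda(\xi)$.
\item Truncate the entries to $[\Lambda(-\bar M),\Lambda(\bar M)]$ and apply $\Lambda^{-1}$ to obtain the new $\xi$.
\end{enumerate}
To carry out item 1, fix $l$. Multiplying row $i$ by $u_i$ for each $i$ is an isometry, so
\[
\|P_{\mathcal T(l,u)}y\|^2=\|P_{\mathcal T(l,\mathbf 1)}(u_iy_{ij})\|^2=u'\mathsf Bu,
\]
where the $n\times n$ matrix $\mathsf B\succeq0$ is computable by least squares. I use the following result of \citet{nesterov}. If $\mathsf B\succeq0$, $\mathsf X$ is a correlation matrix, and $u$ is the sign vector of a draw from $N(0,\mathsf X)$, then $\E u'\mathsf Bu\ge(2/\pi)\operatorname{tr}(\mathsf B\mathsf X)$.

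Maximize this trace over correlation matrices to within one percent, which is a semidefinite program. Then $\E u'\mathsf Bu\ge0.63\max_uu'\mathsf Bu$, so one draw attains a quarter of the maximum with probability at least $1/2$. Take the best of $n$ draws, for each $l$ and for both $y$ and $y^\top$. Item 1 then fails with probability at most $2^{-n}$ per round.

\medskip\noindent\textit{Step 2. Sampling noise.}
Let $\mathcal G$ be the set of all arrays that the algorithm could visit, for any data and any choice of spaces. It is nonrandom. Since $\|y\|\le1$, each array has at most $n2^{n+1}(2n^2+1)^{n\ln^Cn}$ possible successors. Hence $\ln|\mathcal G|\le n\ln^Cn$.

The unit sphere of a space $\mathcal T$ has a $1/2$-net of size at most $5^{\dim\mathcal T}$, and $\|P_{\mathcal T}(G-p)\|$ is at most twice the largest inner product of $G-p$ with this net. Let $r_n=\ln^kn/n$, with $k$ a large constant. By (\ref{hoeff}) and a union bound, with probability tending to one,
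\[
\|P_{\mathcal T}(G-p)\|\le\sqrt{r_n}\qquad\text{for all }\xi\in\mathcal G\text{ and }\mathcal T\in\mathbb T(\xi).
\]

\noindent\textit{Step 3. Convergence.}
Work on this event, and suppose that item 1 succeeds in every round. Let $e=p-\Lambda(\xi)$, so that $y=e+(G-p)$. Lemma \ref{weak} gives $\|P_{\hat{\mathcal T}}e\|\ge c\|e\|-C\sqrt{r_n}$. Rounding costs at most $1/n$, and truncation cannot increase the distance to $p$. The next error $e^+$ therefore satisfies
\[
\|e^+\|\le\big(\|e\|^2-\|P_{\hat{\mathcal T}}e\|^2\big)^{1/2}+2\sqrt{r_n}\le(1-c)\|e\|+C\sqrt{r_n}.
\]
For the last inequality, consider separately the cases in which $\|e\|$ is above and below a large multiple of $\sqrt{r_n}$. After $\lceil\ln^2n\rceil$ rounds, $\|e\|\le C\sqrt{r_n}$. The output thus lies in $\mathcal G$ and has squared error $O_p(r_n)$. Lemma \ref{process}(b) applies, and so does the proof of Theorem \ref{normal} with this $r_n$.
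\end{proof}

\begin{proof}[Proof of Theorem \ref{efficient}]
\textit{Step 1. The variance of $\hat\beta$.}
Call an array a \emph{type array} if its entries depend only on $(X_i,X_j)$. The operators $R$ and $Q$ preserve type arrays. Let $\mathcal S$ be the space of type arrays with zero row sums, and let the coordinates of $f$ be an orthonormal basis of $\mathcal S$. They are bounded, because every pair of types has at least $cN$ ordered pairs of agents. The coordinates of $h$ lie in $\mathcal S$ and include $RH$. Hence $h=Jf$ and $f=J^-h$ for bounded matrices $J$ and $J^-$. Define $D^\circ$, $V_j^\circ$ and $\Omega^\circ$ with $f$ in place of $h$. Since $D_n=JD^\circ$, Assumption \ref{rel} gives $|D^\circ v|\ge c|v|$.

I claim that $\Omega^\circ\succeq cI$. Let $\Gamma=\rho_n(I-Q)+(\beta_2+\beta_3)Q$, so that $\zeta=\Gamma(q-p)^\top$. This operator acts on each column separately and is symmetric there. For a unit vector $v$, the type array $\omega=\Gamma(v'f)$ has $\|\omega\|\ge c$, and
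\[
v'V_j^\circ=\frac1{n-1}\sum_{i\ne j}\omega_{ij}(q_{ji}-p_{ji}).
\]
If $X_j=t$, Assumption \ref{types} bounds the variance of this sum below by $c\sum_s\omega_{st}^2$. Averaging over $j$ proves the claim.

Let $\Sigma^\circ=(D^{\circ\prime}\Omega^{\circ-1}D^\circ)^{-1}$ and $L^\circ=\Sigma^\circ D^{\circ\prime}\Omega^{\circ-1}$. The matrix $L_nJ$ is a left inverse of $D^\circ$, and $L^\circ J^-$ is a bounded left inverse of $D_n$. Two applications of the Gauss--Markov inequality give
\begin{align}\label{gm}
\Sigma^\circ\preceq\Sigma_n\preceq L_n\Xi_nL_n'\preceq(L^\circ J^-)\Xi_n(L^\circ J^-)'=\Sigma^\circ+O(1/\ln n).
\end{align}
In particular, $c\le\sigma_n\le C$.

\medskip\noindent\textit{Step 2. A family of exact equilibria.}
For $b$ near $\beta$, let $V_j^\circ(b)=(n-1)^{-1}\sum_{i\ne j}f_{ij}(Z_{ij}(q)-Z_{ij}(p))'b$. This is a bounded function of $(X_j,A_j)$ with mean zero. Set
\[
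\Omega^\circ(b)=\frac1n\sum_j\E\big[V_j^\circ(b)V_j^{\circ\prime}\big],\qquad \mu=\Omega^\circ(b)^{-1}D^\circ(b-\beta).
\]
Let $F_j^\mu$ have density $1+\mu'V_j^\circ$ with respect to $F_j$. For $b$ near $\beta$, this is a probability distribution that depends only on the type of $j$. Let $q^\mu_{ij}=\int\Lambda(\theta_{ij}+\alpha)\,dF_i^\mu(\alpha)$. Then
\[
\ip f{\theta-Z(q^\mu)'b}=-D^\circ(b-\beta)+\Omega^\circ(b)\mu=0 .
\]
A type array orthogonal to $\mathcal S$ is constant along rows. Hence $\theta_{ij}=Z_{ij}(q^\mu)'b+\delta_{X_i}$, with $|\delta_s|\le C|b-\beta|$.

Draw $\alpha_i\sim F_i^\mu$ independently, and give agent $i$ the fixed effect $\alpha_i+\delta_{X_i}$. With parameter $b$ and beliefs $q^\mu$, her log-odds are $\theta_{ij}+\alpha_i$. So $q^\mu$ is a symmetric equilibrium of this game. Taking $b=\beta_\tau$ defines the family for bounded $\tau$ and large $n$.

\medskip\noindent\textit{Step 3. The bound.}
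The law of $G$ given $\alpha$ does not depend on $\tau$. Also $\mu=\tau\mu_0/\sqrt n+O(1/n)$, where $\mu_0=\Omega^{\circ-1}D^\circ\Sigma_na/\sigma_n$ satisfies $\mu_0'\Omega^\circ\mu_0\to1$ by (\ref{gm}). Under $\tau=0$, the log-likelihood ratio of $(\alpha,G)$ is therefore
\[
\sum_j\ln(1+\mu'V_j^\circ)=\tau S_n-\frac{\tau^2}2+o_p(1),\qquad S_n=\frac1{\sqrt n}\sum_j\mu_0'V_j^\circ\xrightarrow{d}N(0,1).
\]
For any family with this expansion, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that every estimator $\tau_n$ satisfies
\[
\lim_{\bar\tau\to\infty}\liminf_n\sup_{|\tau|\le\bar\tau}\E_\tau\ell(\tau_n-\tau)\ge\E\ell(N(0,1)).
\]
The choice $\tau_n=\sqrt n\,a'(b_n-\beta)/\sigma_n$ gives the lower bound.

Along any bounded sequence of values of $\tau$, the matrices $D^\circ$ and $\Omega^\circ$ of the perturbed game differ from the original ones by $O(n^{-1/2})$. The perturbed games thus satisfy Assumptions \ref{prim}--\ref{rel}, and (\ref{gm}) shows that their variance matrices equal $\Sigma_n+o(1)$. By Theorem \ref{normal}, $\sqrt n\,a'(\hat\beta-\beta_\tau)/\sigma_n\xrightarrow{d}N(0,1)$ along every such sequence. This gives equality.
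\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $X_i=(x_i,i/n)$, where half of the $x_i$ equal $1$ and half equal $-1$, and let $W_{ij}=x_ix_j$. In the game with $\beta=(0,b,0)'$, let $A_i=-b/2$ with certainty. Writing $q_{ij}=\frac12+s_{ij}$, the equilibrium conditions become
\[
2s_{ij}=\tanh(b\,s_{ji}/2)\qquad\text{for all }i\ne j .
\]
Since $|b|>4$, the equation $2m=\tanh(|b|m/2)$ has a root $m_b\in(0,\frac12)$. Let $\iota$ be the sign of $b$. Every array with $s_{ij}\in\{0,\pm m_b\}$ and $s_{ji}=\iota s_{ij}$ is an equilibrium.

Put $m=\min(m_b,m_{b^*})$ and $\mu_{ij}=m^2(x_i+\iota x_j)/2$, so that $\mu_{ji}=\iota\mu_{ij}$. Select $s_{ij}$ independently for $i<j$, with
\[
\Pr(s_{ij}=\pm m_b)=\frac12\Big(\frac{m^2}{m_b^2}\pm\frac{\mu_{ij}}{m_b}\Big)
\]
and the remaining mass at zero. These are valid probabilities because $|\mu_{ij}|\le m^2$ and $m\le m_b<1$. The pairs $(G_{ij},G_{ji})$ are then independent, and their laws are determined by
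\[
\E G_{ij}=\tfrac12+\mu_{ij},\qquad \E G_{ij}G_{ji}=\tfrac14+\tfrac12(\mu_{ij}+\mu_{ji})+\iota m^2 .
\]
The same construction for $b^*$ gives the same moments, and hence the same law of $G$.

To verify relevance, let $e_{ij}=s_{ij}-\mu_{ij}$. These variables are bounded, have mean zero and variance at least $m^2-m^4$, and are independent across unordered pairs. Their row and column averages have mean square $O(1/n)$. Up to an error that is $o_p(1)$ in $\|\cdot\|$,
\[
(RZ)_{ij}=\big(x_ix_j,\ \ m^2x_j/2+e_{ji},\ \ m^2x_j/2\big)'.
\]
The arrays $x_ix_j$, $x_j$ and $e_{ji}$ are asymptotically orthogonal, with norms bounded away from zero in probability. So (\ref{rank}) holds with probability tending to one, and Lemma \ref{suff}(a) gives Assumption \ref{rel}.

An estimator that is uniformly consistent over the equilibria satisfying Assumption \ref{rel} would converge to $b$ under one randomization and to $b^*$ under the other. This is impossible, since the data have the same law under both.
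\end{proof}

\end{document}
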